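# How Much Memory Does the Nonmonotone Adaptive Trust Region Method Need at a Corank-One Minimizer?

Claude

*Autonomous unpublished manuscript*

**Abstract**—The nonmonotone adaptive trust region method of Zhang and Zhang compares each trial value with the last $N+1$ function values, and its authors chose $N=2n$ in dimension $n$. We ask how large $N$ must be for linear convergence to a minimizer where the Hessian has rank $n-1$ and the function grows with order $Q+1$. Our model matrices are Hessians whose small eigenvalues are raised to a small tolerance. If this safeguard is suspended once every $N+1$ iterations and $2^{N+1}>Q$, then every run converging to the minimizer converges R-linearly. Thus $N=2n$ suffices at such minimizers for all polynomials of degree at most five. Two lower bounds hold under an open condition on the third derivatives, for runs that approach along the null direction. No choice of small tolerances gives linear convergence if $2^{N+1}<Q-1$. Exact Hessians do not give it unless $2^j\equiv\pm1\pmod Q$ for some $1\le j\le N+1$. The latter threshold is attained, and for suitable quartic polynomials it is exponential in $n$.

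**Keywords**—Trust region method, Nonmonotone technique, Singular minimizer, Linear convergence, Memory length.

## 1. INTRODUCTION

We study the minimization of a smooth function $f:\mathbb R^n\to\mathbb R$, $n\ge2$, near a minimizer $x^*$ with a singular Hessian. The notation is as follows.

- $g$ and $H$ are the gradient and Hessian of $f$, and $\|\cdot\|$ is the Euclidean norm.
- A subscript $k$ means evaluation at the iterate $x_k$, and $s_k=\|x_{k+1}-x_k\|$.
- $C$ is a positive constant that may change from line to line, and $a\asymp b$ means $b/C\le a\le Cb$.
- For an odd integer $Q$, $\langle t\rangle$ is the distance from $t$ to $Q\mathbb Z$, and $J$ is the least $j\ge1$ with $2^j\equiv\pm1\pmod Q$.

Zhang and Zhang [1] joined the adaptive radius of [2] to the nonmonotone test of Grippo, Lampariello and Lucidi [3]. With exact Hessians, their method converges quadratically to a nondegenerate minimizer whatever the memory $N$. Their experiments use $N=2n$, but nothing in their theory distinguishes one value of $N$ from another. Should the memory grow with the dimension, and how fast?

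We examine this question at degenerate minimizers, where general results on nonmonotone descent [4] give only sublinear rates. Newton's method converges linearly to regular singular roots [5], and under suitable conditions a line search accepts its unit steps [6]. Regularity fails at a minimizer in a curved valley, because the linear part of $\det H$ is nonzero but vanishes on the null space. Griewank and Osborne [7] showed that Newton's method can converge, diverge or behave chaotically at irregular singularities.

Methods that use higher derivatives, such as [8], can restore quadratic convergence at corank-one roots. Davis, Drusvyatskiy and Jiang [9] developed the ravine method of Gelfand and Tsetlin [10] and obtained nearly linear convergence by following many short gradient steps with one long Polyak step. Our Rule P borrows this alternation of short and long steps. These works do not determine the memory that an acceptance test needs.

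Suppose that $H(x^*)$ has rank $n-1$ and that $f$ grows with order $Q+1$. We use Hessians safeguarded by a small eigenvalue tolerance, and prove three results.

1. If the safeguard is suspended once every $N+1$ iterations and $2^{N+1}>Q$, every run converging to $x^*$ converges R-linearly, with a factor that may depend on the run (Theorem 3.1). No genericity is assumed. The reason is particular to the radius of [1,2]: the number of radius reductions at the long steps eventually stops increasing.
2. Under an open condition on the third derivatives, runs tangent to the null space are sublinear whenever $2^{N+1}<Q-1$, however the small tolerances are chosen (Theorem 3.2).
3. Under the same condition and with exact Hessians, such runs are sublinear whenever $N+1<J$. If a certain scalar map has an attracting fixed point, this threshold is exact (Theorem 3.3).

For these minimizers and runs, the worst-case memory on quartic polynomials is therefore linear in $n$ with the periodic safeguard. With exact Hessians it is at least exponential in $n$.

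Section 2 states the algorithm and Section 3 contains the analysis. Section 4 treats polynomials, and Section 5 describes the limits of the results.

## 2. ALGORITHM MODEL

Given a positive definite matrix $B_k$ and an integer $p\ge0$, the trial step solves

$$\min_d\ g_k^Td+\tfrac12d^TB_kd\qquad\text{s.t.}\quad\|d\|\le c^p\|g_k\|\,\|B_k^{-1}\|.\tag{1}$$

Put

$$\operatorname{pred}(d)=-g_k^Td-\tfrac12d^TB_kd,\qquad R_k=\max_{0\le j\le\min\{N,k\}}f_{k-j}.$$

**ALGORITHM MODEL.**

**Step 0.** Fix $c,\eta\in(0,1)$, $\delta>0$, an integer $N\ge0$ and a point $x_0$. Put $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise choose $\delta_k\in(0,\delta]$, and form $B_k$ from $H_k$ by replacing each eigenvalue below $\delta_k$ with $\delta_k$. Put $p=0$.

**Step 2.** Let $d$ solve (1). If $R_k-f(x_k+d)<\eta\operatorname{pred}(d)$, reject $d$, increase $p$ by one, and repeat this step.

**Step 3.** Put $x_{k+1}=x_k+d$ and $p_k=p$. Increase $k$ by one and return to Step 1.

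Two choices of the tolerances will be compared.

**Rule E (exact).** Take $B_k=H_k$ whenever $H_k\succ0$. Otherwise take $\delta_k=\delta$.

**Rule P (periodic).** Take $B_k=H_k$ if $H_k\succ0$ and $N+1$ divides $k$. Otherwise take $\delta_k=\delta$.

**REMARK.**

(i) This is the algorithm of [1] with a standard Hessian modification [11, Section 3.4]. In [1], the matrix in the radius is modified further unless it is "safely" positive definite. We work in exact arithmetic and regard every positive definite matrix as safe.

(ii) The first trial step is always the full step $-B_k^{-1}g_k$.

(iii) A *run* is an infinite sequence generated by the algorithm.

## 3. ANALYSIS OF CONVERGENCE

We normalize $x^*=0$ and $f(0)=0$.

**Assumption 3.1.**

(i) $f$ is $C^\infty$ near its local minimizer $0$, and $H(0)$ has rank $n-1$. The least positive eigenvalue of $H(0)$ exceeds $\delta$.

(ii) For an odd integer $Q\ge3$ and some $a\in(0,\infty)$,
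$$\liminf_{x\to0}\frac{f(x)}{\|x\|^{Q+1}}=\frac{a}{Q+1}.$$

Near $0$, the least eigenvalue $\mu(x)$ of $H(x)$ is simple. Choose a smooth orthogonal matrix $[u(x),U(x)]$ whose first column is a corresponding eigenvector, and write

$$H=\mu uu^T+UMU^T,\qquad g=\gamma u+Uh.$$

Define

$$u_*=u(0),\quad A=M(0),\quad P(d)=\tfrac12U(0)^TD^2g(0)[d,d],\quad e=2A^{-1}P(u_*).$$

Since $Dh(0)=AU(0)^T$, the set $h=0$ is a smooth curve tangent to $u_*$. We call it the *floor*, and parametrize it as $z(\xi)$ with $z(0)=0$ and $u(z)^Tz'=1$.

Extend $\xi$ to nearby points by requiring $x-z(\xi)\perp u(z(\xi))$. Then $(\xi,h)$ are smooth local coordinates, and $\nabla\xi=u$ on the floor. Put

$$\phi(\xi)=f(z(\xi)),\qquad \Pi(x)=f(x)-\phi(\xi(x)).$$

**LEMMA 3.1.** *Under Assumption 3.1, $\phi'(\xi)=a\xi^Q+O(\xi^{Q+1})$ and $z'=u(z)+O(|\xi|^Q)$. Moreover,*

$$\begin{aligned}
\Pi&=\tfrac12h^TA^{-1}h+O(\|x\|\|h\|^2),\\
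\gamma&=\phi'(\xi)+\Gamma(h)+O(\|x\|\|h\|^2),\\
\mu&=\phi''(\xi)+e^Th+O(\|x\|\|h\|),
\end{aligned}\tag{2}$$

*where $\Gamma$ is a quadratic form determined by the second and third derivatives of $f$ at $0$.*

**PROOF.** Since $(Du)^Tu=0$, we have $\nabla\gamma=\mu u+(Du)^TUh$. On the floor, therefore, $\nabla f=\gamma\nabla\xi$ and $\nabla\gamma=\mu\nabla\xi$. It follows that $\gamma=\phi'$ and $\mu=\phi''$ there, and that the $h$-derivatives of $f$ and $\gamma$ vanish there. Taylor expansion in $h$, with $D\mu(0)[d]=D^3f(0)[u_*,u_*,d]$, gives (2).

Along a sequence attaining the lower limit in Assumption 3.1(ii), we have $\|h\|^2=O(\|x\|^{Q+1})$, and hence $\|x\|\sim|\xi|$. Since $\phi\le f$, with equality on the floor, $\phi(\xi)/|\xi|^{Q+1}$ has the same lower limit. This determines the leading term of $\phi$.

Finally, differentiating $g(z)=\phi'u(z)$ gives $MU^Tz'=O(|\phi'|)$. ∎

A solution of (1) satisfies $(B_k+\lambda I)d=-g_k$ with a multiplier $\lambda\ge0$. For $x=x_k$ near $0$, put $\hat\mu=\max\{\mu,\delta_k\}$ and $s=\|d\|$. Then

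$$d=\theta u+Uy,\qquad\theta=-\frac{\gamma}{\hat\mu+\lambda},\qquad y=-(M+\lambda I)^{-1}h,\tag{3}$$

$$\operatorname{pred}(d)=\tfrac12\hat\mu\theta^2+\tfrac12y^TMy+\lambda s^2.\tag{4}$$

A superscript $+$ will mean evaluation at $x+d$.

**LEMMA 3.2.** *Suppose that Assumption 3.1 holds. Let $d$ be a step tried at $x$, with $\|x\|$ and $s$ small. The following hold with constants independent of $\delta$.*

(i) *If $d$ is rejected or $\lambda>0$, then $\operatorname{pred}(d)\le Cs^3$, $\lambda\le Cs$, $\|y\|\le Cs^{3/2}$ and $|\gamma|\le Cs^2$.*

(ii) *In all cases $\|g\|\le Cs$, and*

$$\xi^+=\xi+\theta+O(s^2),\qquad h^+=P(d)+O\big((\hat\mu+\|x\|+s^{1/2})s^2\big).\tag{5}$$

**PROOF.** Since $B_k\succeq H_k$, we have $f(x+d)\le f(x)-\operatorname{pred}(d)+Cs^3$. Rejection therefore implies $(1-\eta)\operatorname{pred}(d)\le Cs^3$.

If $d$ is accepted with $\lambda>0$, then $p\ge1$. The preceding, rejected step has length at most $s/c$ and no smaller predicted reduction. Again $\operatorname{pred}(d)\le Cs^3$.

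Now (4) bounds $\lambda$ and $y$. In particular $|\theta|\ge s/2$, so $\hat\mu\le Cs$, and (3) bounds $\gamma$. This proves (i).

The bound on $g$ follows from $g=-(B_k+\lambda I)d$. The formula for $\xi^+$ follows from $\nabla\xi=u+O(\|h\|)$. Also,

$$g^+=-(\hat\mu+\lambda-\mu)\theta u-\lambda Uy+\tfrac12D^2g(0)[d,d]+O((\|x\|+s)s^2).$$

Multiply by $U(x+d)^T$, and use $U(x+d)^Tu(x)=O(s)$ and $\lambda\|y\|=O(s^{5/2})$. ∎

Theorem 3.1 uses only the two lemmas above. The other theorems need a further hypothesis.

**Assumption 3.2.** We have $Q\ge5$, and the quadratic form $e^TP(d)$ is positive definite. The tolerance $\delta$ is sufficiently small, depending on $f$.

The condition on $e^TP$ is open in the second and third derivatives at $0$. The smallness of $\delta$ ensures that (5) gives, for some fixed $\kappa\in(0,\|e\|)$,

$$\|h^+\|\asymp s^2,\qquad x+d\in\mathcal K:=\{x:e^Th\ge\kappa\|h\|\}.\tag{6}$$

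A *valley run* is a run that converges to $0$ tangentially to the null space, that is, with $\|h_k\|=o(|\xi_k|)$. Assumptions 3.1 and 3.2 are in force in Lemmas 3.3–3.6.

**LEMMA 3.3.** *A run converging to $0$ either converges Q-quadratically or is a valley run. There is an open set, with $0$ in its closure, from which every run is a valley run.*

*Along a valley run, for large $k$, we have $H_k\succ0$ and*

$$\tfrac12\le\xi_{k+1}/\xi_k\le2,\qquad s_{k-1}^2/C\le s_k\le|\xi_k|.\tag{7}$$

*No trial step is then longer than the Newton step, whose length satisfies*

$$\|H_k^{-1}g_k\|\asymp s_{k-1}^2+\frac{|\xi_k|^Q}{|\xi_k|^{Q-1}+s_{k-1}^2}.\tag{8}$$

**PROOF.** At a point of $\mathcal K\setminus\{0\}$ near $0$, (2) gives $\mu\ge\phi''$ and $\mu\asymp|\xi|^{Q-1}+\|h\|$. By (3), every trial step has

$$\theta=-t\xi+O(\|h\|),\qquad 0\le t\le\tfrac14,\qquad s\le t|\xi|+C\|h\|.\tag{9}$$

Here we used $\phi'/(\xi\phi'')\to1/Q\le1/5$. Formula (3) also shows that no trial step is longer than the Newton step, whose length is comparable to $\|h\|+|\phi'|/\mu$. By (6), a run converging to $0$ eventually stays in $\mathcal K$, and (8) follows.

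Fix a small $\varepsilon>0$. Suppose that $\|h_k\|\le\varepsilon|\xi_k|$ at a point of $\mathcal K$ sufficiently near $0$. Then (5) and (9) give $\xi_{k+1}/\xi_k\in[1/2,2]$, $s_k\le|\xi_k|$ and $\|h_{k+1}\|\le C\xi_{k+1}^2$. So the inequality persists and the run is a valley run. The lower bound in (7) follows from $\|h_k\|\le Cs_k$ and (6).

If the inequality fails for all large $k$, then
$$\|x_{k+1}\|\le C\|h_{k+1}\|\le Cs_k^2\le C\|x_k\|^2.$$

Finally, let $V=|\xi|+\Lambda\|h\|$ with $\Lambda$ a large constant. By (5), (6) and (9), $V_{k+1}\le V_k-s_k/2$ in $\mathcal K$ near $0$. A run started there stays near $0$ and has finite length. Since $\|g_k\|\le Cs_k$, it converges to $0$, the only nearby stationary point. If also $\|h_0\|<\varepsilon|\xi_0|$, it is a valley run. ∎

**LEMMA 3.4.** *Along a valley run, put $W_k=\max_{1\le j\le N+1}s_{k-j}$. There is a constant $C_1$ such that, for large $k$:*

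(i) $s_k\le C_1\max\{W_k,|\xi_k|^{Q/3}\}$;

(ii) *if $W_k\ge C_1|\xi_k|^{Q/3}$, every step rejected at $x_k$ has length at least $W_k/C_1$.*

**PROOF.** Put $X=|\xi_k|$, $W=W_k$ and $D=R_k-\phi(\xi_k)$, so that $D\ge\Pi_k$. By (2) and (6), $\Pi_{i+1}\asymp s_i^4$. With (7), this gives

$$W^4/C-CX^QW\le D\le C(W^4+X^QW).\tag{10}$$

For a trial step of length $s$,

$$f(x_k+d)-\phi(\xi_k)=\Pi^++O(X^Qs),\qquad\Pi^+\asymp s^4.$$

Acceptance implies $s^4\le C(D+X^Qs)$, which proves (i).

Next,
$$\operatorname{pred}(d)\le|\gamma|s+\tfrac12h^TM^{-1}h\le CX^Qs+(1+o(1))\Pi_k.$$
Since $\eta<1$ and $\Pi_k\le D$, rejection implies $D\le C(s^4+X^Qs)$. Under the hypothesis of (ii), (10) gives $D\ge W^4/C$. Hence $W^4\le C(s^4+W^3s)$, which proves (ii). ∎

**LEMMA 3.5.** *Let $1<\beta\le Q/3$, and consider a valley run. Suppose that for each $\varepsilon>0$ there is $C_\varepsilon$ such that, for large $i$,*

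$$s_i\ge C_\varepsilon|\xi_i|^\beta\quad\Longrightarrow\quad s_{i+j}\le\varepsilon s_i\quad(1\le j\le N+1).\tag{11}$$

*Then $\liminf_{k\to\infty} k^{1/(\beta-1)}\|x_k\|>0$.*

**PROOF.** Put $r_k=s_k/|\xi_k|^\beta$ and $\varepsilon=2^{-\beta(N+1)}$. Let $r_i$ be the largest of $r_{k-N-1},\dots,r_{k-1}$. If $r_i<C_\varepsilon$, Lemma 3.4(i) bounds $r_k$ by a constant. Otherwise (7) and (11) give $r_k\le r_i$. Thus $\{r_k\}$ is bounded.

It follows that $|\xi_{k+1}|\ge|\xi_k|-C|\xi_k|^\beta$. Therefore $|\xi_{k+1}|^{1-\beta}\le|\xi_k|^{1-\beta}+C$, and summation proves the result. ∎

The last lemma describes a cycle of Newton steps. Let $\sigma=\pm1$ satisfy $2^J\equiv\sigma\pmod Q$, and put $b_i=\langle2^i\rangle$. Then $J\ge2$, $b_0=b_J=1$, $b_{J-1}=(Q-1)/2$, and $b_i\ge2$ for $0<i<J$.

**LEMMA 3.6.** *There is a smooth function $\omega(v)>Q-1$ on the half-space $e^Tv>0$ with the following property. Take $J$ Newton steps from a point $x_0$ with $\xi_0=\xi>0$ and $h_0=\xi^2v$. As $\xi\to0$, locally uniformly in $v$,*

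$$\|h_i\|\asymp\xi^{2b_i},\quad s_{i-1}\asymp\xi^{b_i}\quad(1\le i\le J),$$

$$\frac{\xi_J}{\xi}\to\frac{\omega(v)}{1+\omega(v)},\qquad\frac{h_J}{\xi_J^2}\to\frac{P(u_*)}{\omega(v)^2}.$$

*Moreover, for $w>0$,*

$$\Psi(w):=\omega\big(P(u_*)/w^2\big)=Q-1+Kw^{\sigma2^J},\qquad K=K_0\,a^{(\sigma2^J-1)/Q}.\tag{12}$$

*Here $K_0>0$ depends only on $Q$ and the second and third derivatives of $f$ at $0$.*

**PROOF.** Consider one Newton step from a point with $h=\xi^{2b}v$, where $b=b_i$. Write $h^+=(\xi^+)^{2\langle2b\rangle}v^+$. The derivation of (5) applies with $\lambda=0$ and $\hat\mu=\mu\to0$. Together with (2) and (3), it gives three cases.

(a) If $4b<Q$, then $d/\xi^{2b}\to\bar d:=-\dfrac{\Gamma(v)}{e^Tv}u_*-U(0)A^{-1}v$, and $v^+\to P(\bar d)$.

(b) If $4b>Q$ and $2b<Q-1$, then $d/\xi^{Q-2b}\to-\dfrac a{e^Tv}u_*$, and $v^+\to\Big(\dfrac a{e^Tv}\Big)^2P(u_*)$.

(c) If $2b=Q-1$, put $\omega=Q-1+e^Tv/a$. Then $d/\xi\to-u_*/(1+\omega)$, and $v^+\to P(u_*)/\omega^2$.

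Each limiting map is smooth and preserves the half-space, by Assumption 3.2. In cases (a) and (b), $\xi^+/\xi\to1$. Case (c) occurs exactly at the last step. This proves the first assertions.

Now start the limiting maps at $v_0=P(u_*)/w^2$. By induction, for $i<J$,

$$v_i=w^{-\epsilon_i2^{i+1}}a^{2n_i}\bar v_i,\qquad b_i=\epsilon_i2^i+n_iQ,$$

where $\bar v_i$ is independent of $w$ and $a$. Indeed, $(\epsilon_0,n_0)=(1,0)$. Case (a) replaces $(\epsilon_i,n_i)$ by $(\epsilon_i,2n_i)$, and case (b) replaces it by $(-\epsilon_i,1-2n_i)$.

The identity $2b_{J-1}=Q-1$ gives $\epsilon_{J-1}=-\sigma$ and $2n_{J-1}-1=(\sigma2^J-1)/Q$. Substitution in (c) proves (12). ∎

**THEOREM 3.1.** *Suppose that Assumption 3.1 holds, Rule P is used, and $2^{N+1}>Q$. Every run that eventually stays in a sufficiently small neighborhood of $0$ converges to $0$. Moreover, either $\|x_k\|^{1/k}\to0$, or there is an integer $p\ge0$ such that*

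$$\lim_{k\to\infty}\|x_k\|^{1/k}=\Big(1-\frac{c^p}{Q}\Big)^{1/(N+1)}.$$

**PROOF.** Put $L=N+1$. In this proof, $k$ is a multiple of $L$ beyond which the run stays in the neighborhood.

*Part 1: the safeguarded steps.* When the tolerance is $\delta$, the full step has length $s\le C(\|h\|+|\xi|^Q)$ and predicted reduction at least $\delta s^2/2$. By Lemma 3.2 it is accepted, and $\|h^+\|\le C(\|h\|^2+|\xi|^{2Q})$.

Put $X=|\xi_{k+1}|$. Starting from $\|h_{k+1}\|\le Cs_k^2$, induction over $1\le i\le L$ gives

$$|\xi_{k+i}|\le C(X+s_k^2),\qquad\|h_{k+i}\|\le C\big(s_k^{2^i}+(X+s_k^2)^{2Q}\big).$$

Since $2^L\ge Q+1$, we obtain

$$\|x_{k+i}-x_{k+1}\|\le C(s_k^2+X^Q),\qquad\|h_{k+L}\|\le C(s_k^{Q+1}+X^{2Q}).\tag{13}$$

*Part 2: reaching the floor.* Call $k$ *good* if $\|h_k\|\le|\xi_k|^Q$.

Suppose that no $k$ is good. Then (13) gives $|\xi_{k+L}|\le C(s_k^{1+1/Q}+X^2)$, and hence $X\le Cs_k^{1+1/Q}$. Thus $\|x_{k+i}\|\le Cs_k^{1+1/Q}$ for $1\le i\le L$. Since $s_k\le\|x_k\|+\|x_{k+1}\|$, we also have $s_k\le2\|x_k\|$. This gives the first alternative.

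Now let $k$ be good. Replacing $u$ by $-u$ if necessary, assume $\xi_k>0$. By (2), $\mu_k\sim\phi''(\xi_k)>0$, so $B_k=H_k$. The radius in (1) is comparable to $c^p\xi_k$, and the Newton step has length $(1/Q+o(1))\xi_k$. Therefore

$$s_k\asymp c^{p_k}\xi_k,\qquad\xi_k^Q\le Cs_k^2.\tag{14}$$

The second bound is immediate for the Newton step, and otherwise follows from Lemma 3.2(i). From (3), (5), (13) and (14),

$$\xi_{k+i}=\xi_k-s_k+O(s_k^2)\quad(1\le i\le L),\qquad\|h_{k+L}\|\le C\xi_k^{Q-1}s_k^2.\tag{15}$$

Hence $k+L$ is good, and so are all later multiples of $L$. By (14) and (15), the run converges to $0$.

*Part 3: the exponent stops increasing.* We claim that, for large $k$,

$$p_k\le p_{k-L}\quad\Longrightarrow\quad p_{k+L}\le p_k.\tag{16}$$

Put $p=p_k$ and $s=s_k$. The hypothesis gives $s_{k-L}\le Cs$. By (14) and (15), both points $x=x_k$ and $x=x_{k+L}$ satisfy

$$c^p\xi\asymp s,\qquad\|h\|\le C\xi^{Q-1}s^2.$$

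At either point, $\gamma$ and $\|g\|$ both equal $\phi'(\xi)(1+O(s^2))$, and $\mu=\phi''(\xi)(1+O(s^2))$. The solution of (1) with exponent $p$ therefore has

$$\theta=-\tau\xi,\qquad\tau=c^p\chi(\xi)(1+O(s^2)),\tag{17}$$

where $\chi=\phi'/(\xi\phi'')$ is smooth and $\chi(0)=1/Q$. By Lemma 3.1,

$$x+d=z(\xi)-\tau\xi z'(\xi)+O(\xi^Qs).$$

Define $\Theta(\xi,\tau)=\Pi\big(z(\xi)-\tau\xi z'(\xi)\big)$. Then

$$f(x+d)=\phi((1-\tau)\xi)+\Theta(\xi,\tau)+o(\xi^Qs).\tag{18}$$

Also,
$$\operatorname{pred}(d)=\phi'(\xi)\tau\xi-\tfrac12\phi''(\xi)(\tau\xi)^2+o(\xi^Qs)\asymp\xi^Qs.$$
Since $\phi'''\ge0$ just to the right of $0$,

$$\phi(\xi)-\phi((1-\tau)\xi)\ge(1-o(1))\operatorname{pred}(d).\tag{19}$$

From here on, write $(\xi,\tau)$ for the values at $x_k$, and $(\tilde\xi,\tilde\tau,\tilde d)$ for those at $x_{k+L}$. By (15) and (17),

$$\tilde\xi=(1-\tau)\xi+O(s^2),\qquad\tilde\tau/\tau=1+O(s).$$

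We show that

$$\Theta(\tilde\xi,\tilde\tau)\le\Theta(\xi,\tau)+o(\xi^Qs).\tag{20}$$

Taylor's formula gives

$$z(\xi)-\tau\xi z'(\xi)=z((1-\tau)\xi)-(\tau\xi)^2\int_0^1(1-r)\,z''(\xi-r\tau\xi)\,dr.$$

If $z''=O(|\xi|^Q)$, both values of $\Theta$ are $O(\xi^{2Q}s^4)$, and (20) holds.

Otherwise $z''=z_\ell\xi^\ell+O(\xi^{\ell+1})$ with $z_\ell\ne0$ and $0\le\ell<Q$. Differentiating $\|z'\|^2=1+O(\xi^{2Q})$ shows that $z_\ell\perp u_*$. Now $\Pi$ and $\nabla\Pi$ vanish on the floor, and $\nabla^2\Pi(0)=H(0)$. Consequently

$$\Theta(\xi,\tau)=\tau^4\xi^{2\ell+4}G(\xi,\tau),$$

where $G$ is smooth and positive for small $\xi\ge0$ and $0\le\tau\le1/2$. Since $s\asymp\tau\xi=o(\tau)$,

$$\log\frac{\Theta(\tilde\xi,\tilde\tau)}{\Theta(\xi,\tau)}\le-(2\ell+4)\tau+O(s)<0.$$

This proves (20).

The value $f_{k+1}$ is still in memory at iteration $k+L$. By (18)–(20),

$$R_{k+L}-f(x_{k+L}+\tilde d)\ge f_{k+1}-f(x_{k+L}+\tilde d)\ge(1-o(1))\operatorname{pred}(\tilde d).$$

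So the step with exponent $p$ passes the test, which proves (16).

*Part 4: the rate.* The exponents $p_k$, with $L\mid k$, cannot increase strictly from some index on. If they did, (14) would give $\sum_{L\mid k}s_k/\xi_k<\infty$, and (15) would contradict $\xi_k\to0$.

By (16), these exponents are therefore eventually nonincreasing, and so eventually equal to some $p$. Equations (15) and (17) give $\xi_{k+L}/\xi_k\to1-c^p/Q$. Since $\|x_{k+i}\|\asymp\xi_k$ for $0\le i\le L$, the second alternative follows. ∎

**THEOREM 3.2.** *Suppose that Assumptions 3.1 and 3.2 hold and $m:=2^{N+1}<Q-1$. However the tolerances $\delta_k\in(0,\delta]$ are chosen, every valley run satisfies*

$$\liminf_{k\to\infty}k^{(m+1)/(Q-m-1)}\|x_k\|>0.$$

**PROOF.** We verify (11) for $\beta=Q/(m+1)$. Let $s_i\ge C_\varepsilon|\xi_i|^\beta$ and $1\le j\le N+1$. Iterating the lower bound in (7) gives $s_{i+j-1}^2\ge s_i^m/C$. By (8),

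$$s_{i+j}\le C\big(s_{i+j-1}^2+|\xi_i|^Qs_i^{-m}\big)\le C\big(s_{i+j-1}^2+C_\varepsilon^{-(m+1)}s_i\big).$$

If $C_\varepsilon$ and $i$ are large, induction on $j$ gives $s_{i+j}\le\varepsilon s_i$. Lemma 3.5 applies. ∎

**THEOREM 3.3.** *Suppose that Assumptions 3.1 and 3.2 hold and Rule E is used.*

(i) *If $N+1<J$, then*
$$\beta_N:=\min_{1\le j\le N+1}\frac{Q\lceil2^j/Q\rceil}{2^j+1}>1,$$
*and every valley run satisfies $\liminf_{k\to\infty} k^{1/(\beta_N-1)}\|x_k\|>0$.*

(ii) *Suppose that $N+1\ge J$ and that $\Psi$ has a fixed point $w_*$ with $|\Psi'(w_*)|<1$. Then there is an open set, with $0$ in its closure, from which all Newton steps are accepted. The resulting runs are valley runs, and*
$$\lim_{k\to\infty}\|x_k\|^{1/k}=\Big(\frac{w_*}{1+w_*}\Big)^{1/J}.$$
*Such a fixed point exists whenever $K$ is below a positive constant depending only on $Q$.*

**PROOF.** (i) For $1\le j\le N+1$, we have $2^j\not\equiv0,\pm1\pmod Q$. Hence $1<\beta_N\le Q/3$.

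The positive solutions of $\langle2^jb\rangle\le b$ form the intervals

$$\Big[\frac{lQ}{2^j+1},\frac{lQ}{2^j-1}\Big],\qquad l=1,2,\dots$$

Those with $lQ<2^j$ lie strictly below $1$, and the others begin at or above $\beta_N$. So the continuous piecewise linear functions $\langle2^jb\rangle-b$ are positive on $[1,\beta_N)$. For some $\rho>0$, therefore,

$$\langle2^jb\rangle\ge b+\rho(\beta_N-b)\qquad(1\le b\le\beta_N,\ 1\le j\le N+1).\tag{21}$$

To verify (11), put $X=|\xi_i|$ and suppose that $s_i=X^b\ge C_\varepsilon X^{\beta_N}$, where $C_\varepsilon>1$. Then $1\le b<\beta_N$. We prove by induction that $s_{i+j}\asymp X^{\langle2^jb\rangle}$ for $0\le j\le N+1$.

Assume this for $j-1$, and put $b'=\langle2^{j-1}b\rangle$. By (21), $2b'\le Q-1$. By (8), the Newton step at $x_{i+j}$ has length comparable to

$$X^{2b'}+X^{Q-2b'}\asymp X^{\langle2^jb\rangle}\le C_\varepsilon^{-\rho}s_i.$$

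On the other hand, $W_{i+j}\ge s_i\ge C_\varepsilon X^{Q/3}$. For large $C_\varepsilon$, Lemma 3.4(ii) shows that the Newton step is accepted. This completes the induction and gives (11). Lemma 3.5 proves (i).

(ii) The map $v\mapsto P(u_*)/\omega(v)^2$ fixes $v_*=P(u_*)/w_*^2$. Its image lies in a ray, so its derivative at $v_*$ has spectral radius $|\Psi'(w_*)|<1$. In a suitable norm, it is a contraction on a small ball $\mathcal B$ about $v_*$.

By Lemma 3.6, for small $\varepsilon$, $J$ Newton steps map the set

$$\{x:\ 0<\xi<\varepsilon,\ h/\xi^2\in\mathcal B\}$$

into itself. Under repetition of this cycle, $\xi\to0$ and $h/\xi^2\to v_*$. The Newton sequence is therefore tangent to the null space and has the stated rate.

It remains to check acceptance in a cycle $x_0,\dots,x_J$. All its Hessians are positive definite. By (2) and Lemma 3.6,

$$f_0\sim\Pi_0\asymp\xi^4,\qquad f_i=o(\xi^4)\quad(0<i<J).$$

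If $\mathcal B$ and $\varepsilon$ are small, then also $f_J\le\vartheta f_0$ for a fixed $\vartheta<1$.

In (4), the term $\mu_i\theta_i^2$ is $O(\xi^{2b_i+2b_{i+1}})=o(\xi^4)$. Hence the predicted reduction is $(1+o(1))f_0$ at the first step and $o(\xi^4)$ at every other step. Since $J-1\le N$, the value $f_0$ stays in memory throughout the cycle. All $J$ steps are accepted.

The last assertion follows from the implicit function theorem at $K=0$, $w=Q-1$. ∎

## 4. POLYNOMIAL EXAMPLES

We now express the memory requirements in terms of the dimension.

**THEOREM 4.1.** *In each statement, let $\delta$ be sufficiently small for the function concerned.*

(i) *Let $f$ be a polynomial of degree at most $D$, with a strict local minimizer $x^*$ at which the Hessian has rank $n-1$. If Rule P is used and $2^{N+1}>(D-1)^n$, every run converging to $x^*$ converges R-linearly. In particular, $N=2n$ suffices when $D\le5$.*

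(ii) *For each $n\ge2$, there is a coercive quartic satisfying Assumptions 3.1 and 3.2 for which no valley run converges R-linearly if $N<n$, whatever the tolerances.*

(iii) *For all large $n$, there is such a quartic and an integer $N_n\ge2^{(1-o(1))n}$ with the following property. Under Rule E, an R-linearly convergent valley run exists if and only if $N\ge N_n$.*

**PROOF.** (i) The coordinates $(\xi,h)$ can be chosen analytic. Since the minimizer is strict, $\phi$ vanishes to a finite even order $Q+1$, so Assumption 3.1 holds. The local algebra of the system $g=0$ is

$$\mathbb C\{\xi,h\}/(h,\gamma)\cong\mathbb C\{\xi\}/(\phi'),$$

which has dimension $Q$. Thus $x^*$ is an isolated complex zero of $g$ of multiplicity $Q$. Bézout's theorem [12, Section 12.3] bounds the multiplicity of an isolated zero by the product of the degrees. Hence $Q\le(D-1)^n$, and Theorem 3.1 applies.

For the other parts, take an addition chain $1=m_0<m_1=2<\dots<m_l$ with $2\le l\le n$. This means that $m_i=m_{i'}+m_{i''}$ for some $i',i''<i$. In variables $y_0,\dots,y_{n-1}$, put

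$$V_1=y_0^2+\Lambda\sum_{i\ge1}y_i^2,\qquad V_i=y_{i'}y_{i''}\quad(2\le i<l),\qquad V_i=0\quad(l\le i<n),$$

$$f=\frac12\sum_{i=1}^{n-1}(y_i-V_i)^2+\frac a{2m_l}\,(y_{l'}y_{l''})^2.$$

For $\Lambda>0$, the first square makes $f$ coercive.

Near $0$, the variable $y_0$ and the residuals $r_i=y_i-V_i$ are coordinates. On the curve $r=0$, we have $y_i\sim y_0^{m_i}$ for $i<l$. Hence

$$y_{l'}y_{l''}=y_0^{m_l}(1+O(y_0))+O(\|y\|\|r\|).$$

Thus Assumption 3.1 holds with $Q=2m_l-1$ and the given $a$.

The cubic part of $f$ is $-\sum y_iV_i$, and $A=I$. It follows that

$$\tfrac12e^TP(y)=V_1+2\Lambda y_1^2+\sum_{i\ge2}y_i\frac{\partial V_i}{\partial y_1}.$$

The last sum is independent of $\Lambda$ and has no $y_0^2$ term. The form is therefore positive definite for large $\Lambda$, and Assumption 3.2 holds.

The derivatives of $f$ at $0$ up to order three do not involve $a$. Since the exponent of $a$ in (12) is nonzero, we can choose $a$ to make $K$ as small as we wish.

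(ii) The chain $1,2,4,\dots,2^n$ gives $Q=2^{n+1}-1$. If $N<n$, then $2^{N+1}<Q-1$, and Theorem 3.2 applies.

(iii) Brauer [13] proved that every integer $m$ ends an addition chain of length $(1+o(1))\log_2m$. We may therefore take $m_l=(3^t+1)/2$ with $l\le n$ and $3^t=2^{(1-o(1))n}$. Then $Q=3^t$. Since $2$ is a primitive root modulo $3^t$, we have $J=3^{t-1}$. With $K$ small, Theorem 3.3 gives the assertion for $N_n=J-1$. ∎

For example, the chain $1,2,3,6,12$ gives a quartic in four variables with $Q=23$ and $J=11$. Here $N=2n=8$ is enough for Rule P and too small for Rule E.

A planar example is

$$f(x)=\tfrac14(x_1^2+x_2^2-1)^2+\tfrac1{14}x_1^{14},\qquad x^*=(0,1).$$

Here $Q=13$, $a=1$, $A=2$, $P(d)=d_1^2+3d_2^2$, $e=1$ and $\Gamma=0$. The exponents $b_i$ are $1,2,4,5,3,6,1$, so $J=6$. Cases (a) and (b) of Lemma 3.6 become $v\mapsto\frac34v^2$ and $v\mapsto v^{-2}$. Hence

$$\Psi(w)=12+(3/4)^{25}w^{-64},$$

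whose fixed point is attracting.

Table 1 lists the consequences of Theorems 3.1–3.3. A power of $k$ denotes a lower bound, up to a constant, on $\|x_k-x^*\|$ along every valley run.

**Table 1.** Proved rates for the planar example.

| $N$ | Rule E | Rule P |
|---|---|---|
| 0 | $k^{-3/10}$ | $k^{-3/10}$ |
| 1 | $k^{-5/8}$ | $k^{-5/8}$ |
| 2 | $k^{-9/4}$ | $k^{-9/4}$ |
| 3 | $k^{-9/4}$ | R-linear for every run converging to $x^*$ |
| $4=2n$ | $k^{-11/2}$ | R-linear for every run converging to $x^*$ |
| $\ge5$ | R-linear from an open set | R-linear for every run converging to $x^*$ |

## 5. CONCLUDING REMARKS

At the minimizers studied here, a long step leaves the floor of the valley and can raise $f$. The memory must retain that value until the next comparably long step. Safeguarded steps return to the floor quadratically, so about $\log_2Q$ iterations suffice. Exact Newton steps instead follow the powers of $2$ modulo $Q$, and the wait can be exponentially longer.

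The results are asymptotic, assume exact arithmetic, and are restricted to corank one. The integer $p$ in Theorem 3.1 depends on the run, so that theorem gives no uniform linear factor. Under Rule E, we have proved that memory $J-1$ suffices only when $\Psi$ has an attracting fixed point, and only from an open set of starting points. We have not treated the BFGS matrices used in the experiments of [1].
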